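# Dynamic Programming on Monotone Recursive Reward Systems of Bounded Width: The Worst-Case Memory for ε-Optimality Has Order √N

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

The method of Bellman [1] replaces an $N$-stage decision problem by $N$ one-stage problems. Nemhauser [12] justified it for separable and monotone returns. Furukawa and Iwamoto [5] treated, on Borel spaces, total rewards of the recursive form

$$R=g_1(x_1;\,g_2(x_2;\cdots g_N(x_N;\,d(s_{N+1}))\cdots)),\qquad x_n=(s_n,a_n,s_{n+1}).\tag{1.1}$$

For stochastic transitions they obtained recurrence relations and principles of optimality ([5], Theorems 3.2–3.5) from monotonicity, a Lipschitz condition and *stochastic recursiveness*. The last hypothesis requires conditional expectations to pass through $g_n$. All their stochastic examples are affine in the last argument, and their maximum, minimum and power systems are treated only for deterministic transitions.

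Later work has dealt with non-affine systems by enlarging the state. Iwamoto and Fujita [8] and Iwamoto [7] add one parameter when rewards are combined by an associative operation. Nägele et al. [11] reduce general non-cumulative objectives to additive ones, but in general the added state is the whole reward history. Haskell [6] identifies the coarsest exact enlargement as a quotient of the space of histories. Tang et al. [14] give Bellman equations for recursively computed statistics. When the criterion depends only on a sum, the added variable can be discretized, as in Mannor and Tsitsiklis [9]. These results leave open how large the enlargement must be when the maps $g_n$ have no algebraic structure.

In this paper we remove stochastic recursiveness and determine the cost of doing so. We also replace the Lipschitz condition by the weaker requirement that the monotone maps $g_n$ be continuous and have finite *width* (Definition 3.1). Nonexpansive monotone maps of a fixed interval have width 1, whatever $N$ is. We prove that the recurrence relations and the principle of optimality hold within any prescribed error once a finite, randomly updated memory is adjoined to the state.

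Let $0\le R\le1$, and let $\mathfrak m(N,W,\varepsilon)$ be the least number of memory states that suffices for $\varepsilon$-optimality in every such problem of width at most $W$. Our main result is

$$\sqrt N\;W^{c/\varepsilon}\ \le\ \mathfrak m(N,W,\varepsilon)\ \le\ \sqrt N\,\bigl(W\log(1/\varepsilon)\bigr)^{C/\varepsilon},\tag{1.2}$$

with absolute constants $c,C>0$. The upper bound holds for $N\ge1$, $W\ge1$ and $\varepsilon\le1/10$. The lower bound holds for $N\ge4$, $W\ge32$ and $\varepsilon$ below an absolute constant. In this range the exponent of $N$ is exactly $1/2$, independently of the accuracy. If also $W\ge\log(1/\varepsilon)$, then $\mathfrak m=\sqrt N\,W^{\Theta(1/\varepsilon)}$. We do not know whether the logarithm is needed for smaller $W$. Without monotonicity, we show that no fixed exponent of $N$ suffices for nonexpansive maps.

The proof follows about $1/\varepsilon$ thresholds through the process. Discretizing them separately would give an exponent of $N$ of order $1/\varepsilon$. In suitable coordinates, however, the distances between thresholds can only increase, so only one threshold needs a precision depending on $N$.

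Several ingredients are borrowed. Moving thresholds are familiar from threshold probability problems; see Ueno and Iwamoto [15]. Storing an increasing quantity by random rounding on a non-uniform grid goes back to Morris [10]. Theorem 2.1 is a routine comparison, similar to those for approximate information states [13]. The factor $\sqrt N$ in the lower bound comes from the coin problem studied by Braverman, Garg and Woodruff [3] and by Braverman, Garg and Zamir [4].

Section 2 contains what follows from monotonicity alone. Section 3 proves the upper bound, and Section 4 applies it to particular reward systems. Section 5 gives the examples that prove the lower bounds.

## 2. Monotone case.

### 2.1. Notation and definitions.

The state space $S$ and the action sets $A_n(s)$ are nonempty Borel subsets of Euclidean spaces. Each $\Gamma_n=\{(s,a)\mid a\in A_n(s)\}$ is Borel and has a Borel selector. The transition laws $q_n(ds'\mid s,a)$ are Borel kernels.

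A *reward system* (RS) consists of Borel functions $g_n(x;c)$, $x\in\Gamma_n\times S$, and $d(s)$. The total reward is (1.1). The RS is *monotone* if each $g_n(x;\cdot)$ is nondecreasing. We assume throughout:

(G). There are compact intervals $I_1,\dots,I_{N+1}$ with $d(S)\subset I_{N+1}$ and $g_n(x;I_{n+1})\subset I_n$ for all $n$ and $x$.

For a monotone RS this follows from the boundedness assumptions (G3) and (G4) of [5]. We regard $g_n(x;\cdot)$ as a map from $I_{n+1}$ to $I_n$, and choose the origin and unit of reward so that $I_1=[0,1]$.

Policies may be random and history-dependent, and are universally measurable. Put $U(s)=\sup_\pi E^\pi_sR$. A policy $\pi$ is *$\varepsilon$-optimal* if $E^\pi_sR\ge U(s)-\varepsilon$ for all $s$.

DEFINITION 2.1. A *summary* consists of Borel spaces $Z_1=\{z_1\},Z_2,\dots,Z_{N+1}$, Borel kernels $\kappa_n(dz_{n+1}\mid z_n,x_n)$, and a Borel function $\tilde d:S\times Z_{N+1}\to[0,1]$. An *extended policy* may use $z_1,\dots,z_n$ as well as the history when choosing $a_n$. The summary has *accuracy* $\rho$ if

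$$E^\sigma_s\,|R-\tilde d(s_{N+1},z_{N+1})|\le\rho$$

for all $s$ and all extended policies $\sigma$.

DEFINITION 2.2. A *policy with $m$ memory states* consists of sets $Z_n$ with at most $m$ elements, kernels $\kappa_n$ as above, and rules choosing $a_n$, possibly at random, from $n$, $s_n$ and $z_n$ alone.

Thus $m=1$ gives the random Markov policies.

### 2.2. Recurrence relations and the principle of optimality.

We use the following standard facts ([2], Propositions 7.47, 7.48 and 7.50).

PROPOSITION 2.1. *The integral of a bounded upper semianalytic function against a Borel kernel is upper semianalytic. If $Q(y,a)$ is bounded and upper semianalytic on a Borel set with nonempty $y$-sections, then $\sup_aQ(y,a)$ is upper semianalytic, and for each $\varepsilon'>0$ it is attained within $\varepsilon'$ by a universally measurable selector.*

Hence, for any summary, the following recurrence relations define universally measurable functions:

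$$\begin{aligned}V_{N+1}&=\tilde d,\\ Q_n(s,z,a)&=\iint V_{n+1}(s',z')\,\kappa_n(dz'\mid z,s,a,s')\,q_n(ds'\mid s,a),\\ V_n(s,z)&=\sup_{a\in A_n(s)}Q_n(s,z,a).\end{aligned}\tag{2.1}$$

Write $\Delta_n=V_n(s_n,z_n)-Q_n(s_n,z_n,a_n)\ge0$.

THEOREM 2.1. *Let a summary have accuracy $\rho$.*

(a) *$|U(s)-V_1(s,z_1)|\le\rho$ for all $s$.*

(b) *For all $s$ and all extended policies $\sigma$,*
$$\Bigl|\,U(s)-E^\sigma_sR-\sum_{n=1}^NE^\sigma_s\Delta_n\Bigr|\le2\rho .$$

(c) *Selectors $a_n=f_n(s_n,z_n)$ attaining the suprema in (2.1) within $\varepsilon'/N$ form a $(2\rho+\varepsilon')$-optimal policy.*

PROOF. Since $E^\sigma_sQ_n(s_n,z_n,a_n)=E^\sigma_sV_{n+1}(s_{n+1},z_{n+1})$, we have

$$V_1(s,z_1)-E^\sigma_s\tilde d=\sum_nE^\sigma_s\Delta_n.\tag{2.2}$$

With Proposition 2.1 this gives $V_1(s,z_1)=\sup_\sigma E^\sigma_s\tilde d$.

Also $U(s)=\sup_\sigma E^\sigma_sR$. Indeed, every policy is an extended policy. Conversely, given $\sigma$ and $s$, the conditional laws of $a_n$ given $(s_1,a_1,\dots,s_n)$ form an ordinary policy with the same law of states and actions. On null sets we use the Borel selector.

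Comparing the two suprema proves (a). Then (b) follows from (2.2), and (c) from (b). ∎

REMARK 1. If the $g_n(x;\cdot)$ are nondecreasing and affine, take for $z_n$ the affine map $g_1\circ\cdots\circ g_{n-1}$, and put $\tilde d(s,z)=z(d(s))$. Then $\rho=0$. The map $z$ can be taken outside the integrals and suprema in (2.1), which leaves the relations (3.7) of [5].

For an integer $k\ge1$ put $t_j=(j-\frac12)/k$, $1\le j\le k$.

THEOREM 2.2. *Every monotone RS has a summary of accuracy $1/(2k)$ consisting of $k$ real numbers and $k$ binary digits.*

PROOF. Let $C^j_1=(t_j,1]$ and $C^j_{n+1}=\{c\in I_{n+1}\mid g_n(x_n;c)\in C^j_n\}$. By monotonicity each set has the form $\{c>\theta\}$ or $\{c\ge\theta\}$, so a number and a digit describe it. The update is Borel: the new endpoint is an infimum over a countable dense set (or $\max I_{n+1}$ if that set contributes no point), and the new digit is found by evaluating $g_n$ there.

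Put $\tilde d=k^{-1}\#\{j\mid d(s_{N+1})\in C^j_{N+1}\}$. This equals $k^{-1}\#\{j\mid R>t_j\}$, which is within $1/(2k)$ of $R$. ∎

## 3. Case of finite width.

### 3.1. Notation and definitions.

In this section the RS is monotone and every $g_n(x;\cdot)$ is continuous. Let $\mathcal G_n$ be the set of all maps $g_1(x_1;\cdot)\circ\cdots\circ g_{n-1}(x_{n-1};\cdot)$ from $I_n$ to $[0,1]$, the $x_i\in\Gamma_i\times S$ being arbitrary. The set $\mathcal G_1$ consists of the identity.

DEFINITION 3.1. For $[c,c']\subset I_n$ let

$$\lambda_n[c,c']=\sup\sum_{i=1}^l\bigl(G_i(c_i)-G_i(c_{i-1})\bigr),$$

the supremum being over all partitions $c=c_0\le\dots\le c_l=c'$ and all $G_1,\dots,G_l\in\mathcal G_n$. The *width* of the RS is $\max_{1\le n\le N+1}\lambda_n(I_n)$.

The width is at least 1. Condition (L) of [5] makes $g_n(x;\cdot)$ Lipschitz with a constant $K_n$, and in that case

$$\text{width}\le\max_nK_1\cdots K_{n-1}|I_n|.\tag{3.1}$$

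To *round* a number $y$ on a grid, let $u\le y<u'$ be the adjacent grid points. Choose $u'$ with probability $(y-u)/(u'-u)$ and $u$ otherwise, using fresh randomness. The error has mean 0 and variance $(y-u)(u'-y)$. We shall use the grids

$$\mathcal X(\gamma)=\{\gamma\,i^{1/3}\mid i=0,1,2,\dots\}.$$

A bar denotes partial sums: $\bar\xi_n=\xi_1+\dots+\xi_n$ and $\bar\xi_0=0$.

### 3.2. Recurrence relations and the principle of optimality.

The main theorem rests on three lemmas.

LEMMA 3.1. *If the width is at most $W$, then without changing $R$ we may suppose that $I_n=[0,w_n]$, with $w_1=1$ and $w_n\le W$, and that every $g_n(x;\cdot)$ is nondecreasing and 1-Lipschitz.*

PROOF. Partitions can be concatenated, and a point can be inserted without changing the sum. So $\lambda_n$ is additive on adjacent intervals. Put $\phi_n(c)=\lambda_n[\min I_n,c]$. Then $\phi_1$ is the identity.

Each $\phi_n$ is continuous. For suppose $\lambda_n[c,c']>\eta>0$ for all $c'>c$. Take a partition of $[c,c']$ into nondegenerate intervals with sum exceeding $\eta$. Since $G_1$ is continuous, the left endpoint can be moved to some $c''>c$ with the sum still exceeding $\eta$. Repeating this on $[c,c'']$, and so on, makes the width infinite. Left continuity is proved in the same way. Thus $\phi_n$ maps $I_n$ onto an interval $[0,w_n]$.

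Let $g=g_n(x;\cdot)$ and $c\le c'$. By the intermediate value theorem every partition of $[g(c),g(c')]$ is the image of a partition of $[c,c']$. Therefore

$$0\le\phi_n(g(c'))-\phi_n(g(c))\le\phi_{n+1}(c')-\phi_{n+1}(c).$$

It follows that $\hat g(u)=\phi_n(g(\min\phi_{n+1}^{-1}\{u\}))$ is nondecreasing and 1-Lipschitz, and that $\hat g\circ\phi_{n+1}=\phi_n\circ g$. It is Borel in $(x,u)$. Replace $g$ by $\hat g$ and $d$ by $\phi_{N+1}\circ d$. ∎

We use this form for the rest of the section. For $g=g_n(x;\cdot)$ and $\theta\in[-\infty,\infty]$ define

$$g^\sharp(\theta)=\begin{cases}-\infty&\text{if }\theta<g(0),\\ \max\{c\mid g(c)\le\theta\}&\text{if }g(0)\le\theta<g(w_{n+1}),\\ +\infty&\text{if }\theta\ge g(w_{n+1}).\end{cases}$$

This function is nondecreasing in $\theta$ and Borel in $(x,\theta)$. Where it is finite, $g(g^\sharp(\theta))=\theta$. Consequently

$$g^\sharp(\theta')-g^\sharp(\theta)\ge\theta'-\theta\qquad\text{if }\theta<\theta'\text{ and both images are finite.}\tag{3.2}$$

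The next lemma shows that errors in a moving threshold matter only through their partial sums.

LEMMA 3.2. *Fix a history and write $g_n=g_n(x_n;\cdot)$. Let $\theta_1=t$ and $\theta_{n+1}=g_n^\sharp(\theta_n)+\xi_n$, where the $\xi_n$ are real and $|\bar\xi_n|<\eta$ for $0\le n\le N$. Then*

$$R\le t-\eta\ \Rightarrow\ d(s_{N+1})<\theta_{N+1},\qquad R\ge t+\eta\ \Rightarrow\ d(s_{N+1})>\theta_{N+1}.$$

PROOF. Put $c_{N+1}=d(s_{N+1})$ and $c_n=g_n(c_{n+1})$, so that $c_1=R$. Suppose $R\le t-\eta$. We show by induction that $\theta_n-c_n\ge\eta+\bar\xi_{n-1}$, a positive number. This holds for $n=1$.

Assume it for $n$, and let $y=g_n^\sharp(\theta_n)$. Since $\theta_n>c_n\ge g_n(0)$, we have $y\ne-\infty$. If $y=+\infty$ there is nothing to prove. Otherwise $g_n(y)=\theta_n>g_n(c_{n+1})$, so $y-c_{n+1}\ge\theta_n-c_n$. Adding $\xi_n$ completes the step.

If $R\ge t+\eta$, the same argument gives $c_n-\theta_n\ge\eta-\bar\xi_{n-1}$. Here $y\ne+\infty$ because $\theta_n<c_n\le g_n(w_{n+1})$. ∎

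An increasing quantity can be rounded any number of times with a total error whose tail does not depend on that number.

LEMMA 3.3. *At each of finitely many steps it is first determined whether the step is active. At an active step a number $y_n\ge0$ is then presented and rounded to $\hat y_n\in\mathcal X(\gamma)$. The activity and $y_n$ may depend on the whole past. Suppose that the active steps are consecutive, and that $y_n\ge\hat y_{n-1}$ whenever $n-1$ and $n$ are active. Put $\beta_n=\hat y_n-y_n$ at active steps and $\beta_n=0$ otherwise. Then*

$$P\bigl(\max_n|\bar\beta_n|\ge3r\gamma\bigr)\le2^{-r}\qquad(r=1,2,\dots).$$

PROOF. The cells of the grid have lengths $h_0=\gamma$ and $h_i\le\gamma i^{-2/3}/3$ for $i\ge1$. Hence $\sum h_i^2\le\frac32\gamma^2$. For a grid point $u$, let $\Phi(u)$ be the sum of the squared lengths of the cells to its right. Extend $\Phi$ linearly on each cell.

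Consider an active step other than the first, with $y_n$ in the cell $[u,u+h)$. Then $u\ge\hat y_{n-1}$. Conditionally on everything before the rounding,

$$\operatorname{Var}\beta_n\le h(y_n-u)=\Phi(u)-\Phi(y_n)\le\Phi(\hat y_{n-1})-E\,\Phi(\hat y_n).$$

The first active step has variance at most $\gamma^2/4$. By telescoping, the conditional expectation of the sum of the $\beta_n^2$ after any stopping time is at most $\gamma^2/4+\Phi(0)\le2\gamma^2$.

By the maximal inequality, the martingale $\bar\beta_n$ has conditional probability at most $1/2$ of ever moving a distance $2\gamma$ from its value at that time. So $r$ successive such moves occur with probability at most $2^{-r}$. Each move is shorter than $3\gamma$, since $|\beta_n|\le\gamma$. If fewer than $r$ occur, then $\max|\bar\beta_n|<3r\gamma$. ∎

THEOREM 3.1. *There is an absolute constant $C_0$ with the following property. Let the RS be monotone and continuous, of width at most $W$, and let $k\ge2$ be an integer. Then there is a summary of accuracy $2/k$, independent of the transition laws, such that*

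$$|Z_n|\le\sqrt N\,(C_0W\log k)^{12k}\qquad\text{for all }n.$$

*In particular the solution of (2.1) satisfies $|U(s)-V_1(s,z_1)|\le2/k$ for all $s$.*

PROOF. Put

$$b=\lceil\log_2k\rceil,\qquad\gamma=\frac1{72kb^2},\qquad\delta=\frac1{2k\sqrt N}.$$

Divide $\{1,\dots,k\}$ into consecutive *blocks* of $b$ indices, the last possibly shorter.

*Construction.* A memory state is a nondecreasing vector $z=(\theta^1,\dots,\theta^k)\in[-\infty,\infty]^k$ whose finite entries increase strictly. Let

$$z_1=(t_1,\dots,t_k),\qquad\tilde d(s,z)=k^{-1}\#\{j\mid d(s)>\theta^j\}.$$

At stage $n$ compute $y^j=g_n^\sharp(\theta^j_n)$, and let $J_n$ be the set of $j$ for which $y^j$ is finite. By (3.2) these $y^j$ increase strictly. For $j\notin J_n$ put $\theta^j_{n+1}=y^j$.

If $J_n\ne\emptyset$, call $p=\min J_n$ the *root*. Call the least element of $J_n$ in a block the *leader* of that block. The *parent* of a leader other than $p$ is $p$. The parent of a non-leader in $J_n$ is the leader of its block. Define the remaining entries as follows.

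1. $\theta^p_{n+1}$ is the rounding of $y^p$ on $\delta\mathbb Z$.
2. If $j$ has parent $i$, the *offset* $\theta^j_{n+1}-\theta^i_{n+1}$ is the rounding of $y^j-y^i$. The grid is $\mathcal X(\gamma)$ if $i$ and $j$ lie in the same block, and $\mathcal X(\gamma/k)$ otherwise.

If the resulting finite entries do not increase strictly, we say that a *breakdown* occurs, and replace the vector by $(+\infty,\dots,+\infty)$. This defines a Borel kernel $\kappa_n$. Let $Z_{n+1}$ be the set of its possible outputs.

*Number of states.* There are at most $(k+1)^2$ patterns of infinite entries. The root entry lies in $[0,W+\delta]$, so it has at most $3kW\sqrt N$ values.

There are at most $k/b$ other leaders. Each has an offset at most $W+\gamma/k$, which leaves at most $(74k^2b^2W)^3$ values. Since $k^2b^2\le16^b$, these leaders contribute a factor at most $(1184W)^{3k}$.

Put $u_j=\lceil\text{offset}/\gamma\rceil$ for a non-leader $j\in J_n$, and $u_j=0$ for all other indices. The finite $y^j$ of different blocks span disjoint subintervals of $[0,W]$. So the unrounded offsets of the non-leaders sum to at most $bW$, and

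$$\sum_ju_j\le bW/\gamma+2k\le kH,\qquad H=74b^3W.$$

There are at most $\binom{\lfloor kH\rfloor+k}{k}\le(e(H+1))^k$ such vectors $u$. For each of them the offsets can be chosen in at most $\prod_j(u_j+1)^3\le(H+1)^{3k}$ ways, by the inequality of arithmetic and geometric means. Altogether

$$|Z_{n+1}|\le(k+1)^2\cdot3kW\sqrt N\cdot(1184W)^{3k}\cdot e^k(H+1)^{4k},$$

which gives the stated bound.

*Rounding errors.* Fix an initial state and an extended policy. Let $\alpha_n$ be the error in rounding the root, with $\alpha_n=0$ if $J_n=\emptyset$. These are martingale differences of variance at most $\delta^2/4$. By Doob's inequality, $\alpha^*=\max_n|\bar\alpha_n|$ satisfies

$$E\alpha^*\le\delta\sqrt N=\frac1{2k}.\tag{3.3}$$

Call a pair $i<j$ active at stage $n$ if $i$ is then the parent of $j$. Let $\beta^{ij}_n$ be the error in rounding its offset, or 0 if the pair is inactive. A pair is active exactly when $i,j\in J_n$ and certain specified smaller indices are not in $J_n$. The sets $J_n$ decrease, so the active stages of a pair are consecutive. By (3.2), Lemma 3.3 applies to every pair.

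Take $r=3b$ in that lemma. Outside an event of probability at most $\frac12k^22^{-3b}\le1/(2k)$, we have for all $n$

$$|\bar\beta^{ij}_n|\le9b\gamma\ \text{ within a block},\qquad|\bar\beta^{ij}_n|\le9b\gamma/k\ \text{ between blocks}.\tag{3.4}$$

Assume (3.4). For $j\in J_n$ let $\xi^j_n=\theta^j_{n+1}-y^j$, computed before the test for breakdown. For $j\notin J_n$ let $\xi^j_n=0$.

Let $P_j$ consist of the pairs $(i,j)$ with $i<j$ in the block of $j$, and the pairs $(i,l)$ with $l$ in the block of $j$ and $i$ in an earlier block. There are at most $b$ pairs of the first kind and $kb$ of the second. When $j\in J_n$, the active pairs in $P_j$ are exactly the links of the chain of parents from $j$ to the root. Hence

$$\xi^j_n=\alpha_n+\sum_{(i,l)\in P_j}\beta^{il}_n.$$

An index in $J_n$ belongs to all earlier sets $J_1,\dots,J_{n-1}$. Summing over stages therefore gives

$$|\bar\xi^j_n-\bar\alpha_n|\le18b^2\gamma=\frac1{4k}\qquad(j\in J_n).\tag{3.5}$$

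*No breakdown occurs under (3.4).* Suppose none has occurred before stage $n$, and let $i<j$ lie in $J_n$. Applying (3.2) at stages $1,\dots,n$ and then (3.5), we find that the entries submitted to the test satisfy

$$\theta^j_{n+1}-\theta^i_{n+1}\ge t_j-t_i+\bar\xi^j_n-\bar\xi^i_n\ge\frac1k-\frac1{2k}>0.$$

*Accuracy.* The sum $\bar\xi^j_n$ is constant after $j$ leaves $J_n$. So under (3.4), Lemma 3.2 applies to every $j$ with any $\eta>\alpha^*+1/(4k)$. It yields

$$\#\{j\mid t_j\le R-\eta\}\le k\,\tilde d(s_{N+1},z_{N+1})\le\#\{j\mid t_j<R+\eta\}.$$

Thus $|R-\tilde d|\le\alpha^*+1/(4k)+1/(2k)$ under (3.4), while $|R-\tilde d|\le1$ always. With (3.3) we obtain

$$E|R-\tilde d|\le\frac1{2k}+\frac1{4k}+\frac1{2k}+\frac1{2k}<\frac2k.$$

The last assertion of the theorem follows from Theorem 2.1 (a). ∎

THEOREM 3.2 (*Principle of Optimality*). *Under the assumptions of Theorem 3.1, use the summary constructed there. If a policy is within $\varepsilon\ge0$ of optimal at $s$, then $\sum_nE_s\Delta_n\le\varepsilon+4/k$. Conversely, if $\sum_nE_s\Delta_n\le\varepsilon$, then the policy is within $\varepsilon+4/k$ of optimal at $s$.*

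PROOF. Apply Theorem 2.1 (b) with $\rho=2/k$. ∎

THEOREM 3.3. *There are absolute constants $C,c,\varepsilon_0>0$ for which the following hold.*

(a) *Let $0<\varepsilon\le1/10$. Every $N$-stage problem with a monotone continuous RS of width at most $W$ has an $\varepsilon$-optimal policy with at most $\sqrt N\,(W\log(1/\varepsilon))^{C/\varepsilon}$ memory states.*

(b) *Let $N\ge4$, $W\ge32$ and $0<\varepsilon\le\varepsilon_0$. There is a problem with finitely many states and actions, and a monotone 1-Lipschitz RS of width at most $W$, in which every $\varepsilon$-optimal policy needs at least $\sqrt N\,W^{c/\varepsilon}$ memory states.*

PROOF. For (a), take $k=\lceil5/\varepsilon\rceil$ in Theorem 3.1 and $\varepsilon'=1/k$ in Theorem 2.1 (c). Since $W\log(1/\varepsilon)>2$, the constants can be absorbed into the exponent. Part (b) is proved in Example 1 of Section 5. ∎

REMARK 2. Each update has at most $2^k$ outcomes. For finite state and action sets $S$ and $A$, the relations (2.1) can therefore be solved with $N^{3/2}|S|^2|A|\,(W\log(1/\varepsilon))^{O(1/\varepsilon)}$ arithmetic operations, grid computations and evaluations of $g_n^\sharp$. If $W$ is taken to be the right side of (3.1), an affine rescaling of each $I_n$ can replace the change of coordinates in Lemma 3.1.

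## 4. Reward systems.

The following systems are in general not stochastically recursive. Their widths are bounded independently of $N$, so Theorem 3.3 (a) gives $O(\sqrt N)$ memory states for each fixed $\varepsilon$. We write $r_n=r_n(x_n)$ for Borel stage rewards, and measure errors relative to $|I_1|$.

### 4.1. Maximum, minimum and mixed DP.

Let $0\le d\le1$, and let each $g_n(x;\cdot)$ be any nondecreasing 1-Lipschitz map of $[0,1]$ into itself. By (3.1) the width is 1. This includes $\max(r_n,c)$ and $\min(r_n,c)$ of [5, §4.17–18], and also $\min(1,r_n+c)$ and $r_nc$, for $0\le r_n\le1$. The operation used may depend on the stage and on the transition.

### 4.2. Backward power DP.

Let $g_n(x;c)=r_n^{\,c}$, as in [5, §4.19], with $1\le r_n\le e^{1/e}$ and $1\le d\le e$. Then $g_n$ maps $[1,e]$ into itself, and $0\le r_n^{\,c}\log r_n\le1$ there. The width is 1.

### 4.3. Forward power DP.

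Let $g_n(x;c)=c^{\,r_n}$, as in [5, §4.20], with $0<r_n\le1$ and $1\le d\le K$, where $K>1$. Then $g_n$ maps $[1,K]$ into itself with slope in $[0,1]$. The width is 1.

### 4.4. Truncated power sum DP.

Let $g_n(x;c)=\min\{1,(r_n^p+c^p)^{1/p}\}$ on $[0,1]$, where $0<p<1$ and $0<r_n<1$. Condition (L) fails at $c=0$. However, every member of $\mathcal G_n$ has the form $\min\{1,(u+c^p)^{1/p}\}$ with $u\ge0$, and its increments are at most those of $c^p/p$. The width is at most $1/p$.

## 5. Examples.

In each example the initial state is fixed. The random choices of a policy can be generated from independent uniform variables, and these can be fixed at values that do not lower the expected reward. So for lower bounds we may assume that memory updates and actions are deterministic.

Where no action is mentioned, only one is available. On transitions that cannot occur, $g_n$ is any of the maps used at that stage. The constants are not optimized.

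### 5.1. Monotone case.

We need an estimate for the coin problem. The exponent $1/3$ is the one found in [4]. We give a direct proof of the form used here.

LEMMA 5.1. *Let $\xi_1,\dots,\xi_T$ be independent fair signs. Let $\mu_0$ be constant, and let $\mu_i=F_i(\mu_{i-1},\xi_i)$ take at most $m_i$ values, with $m_0=1$. For every event $\mathcal A$ determined by $\mu_T$,*

$$E[\bar\xi_T1_{\mathcal A}]\le(m_0+\dots+m_{T-1})^{1/3}.$$

PROOF. Put $Y_i=E[\bar\xi_i\mid\mu_i]$ and $\varphi_i(x)=E|Y_i-x|$. Since $Y_i=E[Y_{i-1}+\xi_i\mid\mu_i]$, Jensen's inequality gives

$$\varphi_i(x)\le\tfrac12\bigl(\varphi_{i-1}(x-1)+\varphi_{i-1}(x+1)\bigr).\tag{5.1}$$

Let $D_i$ be the set of integers at distance less than 2 from some value of $Y_i$. Then $|D_i|\le4m_i$. Define an integer martingale by $\zeta_0=0$ and

$$\zeta_i=\zeta_{i-1}+\xi_i1\{\zeta_{i-1}\in D_{i-1}\},$$

and put $\psi_i(x)=E|\zeta_i-x|$.

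We show by induction that $\varphi_i\le\psi_i$. Equality holds for $i=0$. If $x$ is at distance at least 1 from all values of $Y_{i-1}$, the right side of (5.1) equals $\varphi_{i-1}(x)$, and $\varphi_{i-1}(x)\le\psi_{i-1}(x)\le\psi_i(x)$. Otherwise every integer at distance less than 1 from $x$ lies in $D_{i-1}$. From any other integer, a fair step does not change the mean distance to $x$. Hence $\psi_i(x)=\frac12(\psi_{i-1}(x-1)+\psi_{i-1}(x+1))$, and (5.1) again gives the claim.

Put $p_i=P(\zeta_i\in D_i)$ and $\nu=E\zeta_T^2=\sum_{i<T}p_i$. Let $\zeta'$ be an independent copy of $\zeta$. The submartingale $|\zeta_i-\zeta'_i|$ has mean increment 1 on the event $\{\zeta_i=\zeta'_i\in D_i\}$, whose probability is at least $p_i^2/(4m_i)$. Therefore

$$\sum_{i<T}\frac{p_i^2}{4m_i}\le E|\zeta_T-\zeta'_T|\le\sqrt{2\nu}.$$

The Cauchy–Schwarz inequality gives $\nu^2\le4\sqrt{2\nu}\sum_{i<T}m_i$, so $\sqrt\nu\le(6\sum_{i<T}m_i)^{1/3}$. Finally, since $EY_T=0$,

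$$E[\bar\xi_T1_{\mathcal A}]\le\tfrac12\varphi_T(0)\le\tfrac12\psi_T(0)\le\tfrac12\sqrt\nu.\qquad∎$$

EXAMPLE 1. We prove Theorem 3.3 (b) with $\varepsilon_0=10^{-8}$ and $c=10^{-7}$. The policy will have to remember a random word while following a random walk. Put

$$T=N-3,\qquad M=\lfloor W/2\rfloor\ge16,\qquad r=\lfloor10^{-6}/\varepsilon\rfloor,\qquad B=1200.$$

*The problem.* Divide $[0,\ell]$, where $\ell=4B(2rM+1)$, into cells of length $4B$. The first cell is *special*. The others form $2r$ consecutive rows of $M$ cells. Given $v\in\{1,\dots,M\}^r$, mark the special cell, and for each $j$ mark cell $v_j$ of row $2j-1$ and cell $M+1-v_j$ of row $2j$.

Let $G_v$ be the continuous function on $I=[-B,\ell+B]$ that starts at 0, has slope 1 on the middle half of each marked cell, and has slope 0 elsewhere. The process runs as follows.

1. The state $s_2$ is a uniformly distributed word $\mathbf v$, and $g_1=G_{\mathbf v}$.
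2. The states $s_3,\dots,s_{T+2}$ are independent fair signs $\xi_1,\dots,\xi_T$. The value $g_{i+1}(c)$ is the point of $I$ nearest to $c+\xi_i/\sqrt T$.
3. The state $s_N$ is an independent question $j$. It equals 0 with probability $1/2$, and otherwise is uniform on $\{1,\dots,r\}$. The maps $g_{N-1}$ and $g_N$ are the identity.
4. If $j=0$ there are two actions. The *risky* one makes $d$ the center of the special cell. The *safe* one makes $d$ either endpoint of that cell, with equal probabilities.
5. If $j\ge1$ the action is $a\in\{1,\dots,M\}$. With equal probabilities, $d$ is the right endpoint of cell $a$ of row $2j-1$ or of cell $M+1-a$ of row $2j$.

The total reward lies in $[0,h]$, where $h=2B(2r+1)$. Dividing all coordinates by $h$ gives a monotone 1-Lipschitz RS of width at most $|I|/h\le2M\le W$. We compute before this division. An $\varepsilon$-optimal policy then loses at most $h\varepsilon\le0.01$.

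*An idealized reward.* Put

$$X=\bar\xi_T/\sqrt T,\qquad X^*=\max_i|\xi_i+\dots+\xi_T|/\sqrt T,$$

and let $R^\circ=G_{\mathbf v}(d)+X\,1\{d\text{ is the center of the special cell}\}$. If $X^*\le B$, no truncation occurs and $R=R^\circ$.

In every case $g_2\circ\dots\circ g_{T+1}$ moves a point by at most $2X^*$. Indeed, after the last truncation at the left end of $I$, or from the start if there is none, truncations can only lower the point. So its net rise is at most a sum of consecutive steps. The same argument bounds its net fall. Hence $|R-R^\circ|\le3X^*$. Since $E(X^*)^2\le4$, every policy satisfies

$$E|R-R^\circ|\le3E[X^*1\{X^*>B\}]\le12/B=0.01.$$

For a question $j\ge1$, the conditional mean of $R^\circ$ is a constant depending on $j$ plus

$$B\bigl(1\{a\ge v_j\}+1\{a\le v_j\}\bigr)=B+B\,1\{a=v_j\}.$$

For $j=0$ it is $B+X$ under the risky action and $B$ under the safe one.

*Consequences of $\varepsilon$-optimality.* Consider a deterministic $\varepsilon$-optimal policy with $m$ memory states. Put $\mu_i=(s_{i+2},z_{i+2})$ for $1\le i\le T$. Each $\mu_i$ takes at most $2m$ values, and $\mathbf v,\mu_1,\dots,\mu_T$ is a Markov chain. The answers to all possible questions are functions of $\mu_T$.

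Let $\mathcal A$ be the event that the answer to question 0 is risky. Let $p$ be the expected fraction of the questions $1,\dots,r$ whose answer differs from $\mathbf v_j$. Compare with the policy that always answers $\mathbf v_j$ and takes the risk exactly when $X>0$. This gives

$$\tfrac12\bigl(EX^+-E[X1_{\mathcal A}]\bigr)+\tfrac12Bp\le0.03,$$

and both terms are nonnegative. As $EX^2=1$ and $EX^4\le3$, Hölder's inequality gives $EX^+\ge1/(2\sqrt3)$. Therefore

$$E[X1_{\mathcal A}]\ge0.22,\qquad p\le5\cdot10^{-5}.\tag{5.2}$$

Let $\mathcal L(\mu_T)$ be the set of words that differ from the vector of answers in at most $r/4$ places. Then

$$|\mathcal L(\mu_T)|\le2^rM^{r/4}\le M^{r/2},\qquad P(\mathbf v\notin\mathcal L(\mu_T))\le4p\le2\cdot10^{-4}.$$

Put $u=mM^{-r/2}$. The union of all the sets $\mathcal L(\mu)$ contains a fraction at most $2u$ of the words. Hence $u\ge1/3$.

*Few states are available for a given word.* Let $\omega=2\cdot10^{-4}M^{-r/2}$. Let $\Lambda_i(v)$ be the set of values $\mu$ of $\mu_i$ with $P(\mathbf v=v\mid\mu_i=\mu)\ge\omega$. Each $\mu$ lies in at most $1/\omega$ of these sets, so

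$$E|\Lambda_i(\mathbf v)|\le\frac{2m}{\omega M^r}=10^4u.\tag{5.3}$$

Let $\mathcal E$ be the event that $\mu_i\notin\Lambda_i(\mathbf v)$ for some $i$. For fixed $v$, let $\mathcal E_{v,i}$ be the event that $v\in\mathcal L(\mu_T)$ and that $i$ is the last index with $\mu_i\notin\Lambda_i(v)$. This event is determined by $\mu_i,\dots,\mu_T$. By the Markov property,

$$P(\mathbf v=v,\ \mathcal E_{v,i})\le\omega P(\mathcal E_{v,i}).$$

For each $v$ these events are disjoint. Summing over $i$ and $v$, we obtain

$$P(\mathcal E)\le P(\mathbf v\notin\mathcal L(\mu_T))+\omega E|\mathcal L(\mu_T)|\le4\cdot10^{-4}.$$

Thus $E[|X|1_{\mathcal E}]\le0.02$, and (5.2) gives $E[X1_{\mathcal A\setminus\mathcal E}]\ge0.2$.

*Conclusion.* Given $\mathbf v=v$, send the chain to an absorbing state the first time that $\mu_i\notin\Lambda_i(v)$. The modified chain has the form required in Lemma 5.1. It takes at most $|\Lambda_i(v)|+1$ values at time $i$, and its last value determines $\mathcal A\setminus\mathcal E$. By that lemma, Jensen's inequality and (5.3),

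$$0.2\sqrt T\le\bigl(T(1+10^4u)\bigr)^{1/3}.$$

Since $u\ge1/3$ and $T\ge N/4$, it follows that $u\ge10^{-7}\sqrt N$. Now $r\ge100$ gives $M^{r/4}\ge10^7$. Also $M\ge\sqrt W$ and $r/8\ge10^{-7}/\varepsilon$. Therefore

$$m\ge\sqrt N\,M^{r/4}\ge\sqrt N\,W^{10^{-7}/\varepsilon}.$$

This proves Theorem 3.3 (b). Letting $W\to\infty$ with $N=4$ also shows that no bound on the memory in terms of $N$ and $\varepsilon$ alone is possible.

### 5.2. Non-monotone case.

EXAMPLE 2. Let $L,T\ge1$ be integers and $N=4T+1$. We construct a problem with 1-Lipschitz maps, $I_1=[0,1]$ and $|I_n|\le28L$, in which every $\frac1{32}$-optimal policy needs at least $(T/137)^{L/2}$ memory states. For monotone maps the same bounds on the data would give $O(\sqrt N)$ states for each fixed $L$, by (3.1) and Theorem 3.3 (a).

*The problem.* Write $[c]$ for the point of $[-3,3]$ nearest to $c$. In $[0,28L]$ place $2L$ segments of length 8, separated by gaps of length 6. Denote their centers by $o_{j,\sigma}$, where $1\le j\le L$ and $\sigma=\pm1$. For $v\in[0,1]^L$ define

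$$F_v(o_{j,\sigma}+c)=[c-\sigma v_j]\qquad(|c|\le4).$$

Extend $F_v$ linearly across the gaps and by constants beyond the outermost segments. It is 1-Lipschitz.

The first stage has $g_1(c)=(1-|c|)^+$ on $[-3,3]$. It is followed by $T$ rounds of four stages, with all draws independent.

1. The next state is a uniform $v\in[0,1]^L$, and the map is $F_v$.
2. The next state is a fixed blank state, and the map is the identity.
3. The next state is a uniform $j\in\{1,\dots,L\}$, and the map is the identity.
4. An action $a\in[0,1]$ is chosen. The next state is a fair sign $\sigma$, and the map is $c\mapsto o_{j,\sigma}+c+\sigma a$ on $[-3,3]$.

Let $d=0$. The maps of round $t$ compose to $c\mapsto[c+\xi_t]$, where $\xi_t=\sigma(a-v_j)$. Thus $R=(1-|c_0|)^+$, with $c_T=0$ and $c_{t-1}=[c_t+\xi_t]$. The choice $a=v_j$ gives $R=1$. Under any policy $\bar\xi_t$ is a martingale with steps of size at most 1.

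*A good policy keeps the martingale small.* Let $\tau$ be the first $t$ with $|\bar\xi_t|\ge1$. Suppose that $\tau\le T$, $\bar\xi_\tau\ge1$ and $|c_0|<1/2$.

As long as $\bar\xi_0,\dots,\bar\xi_{t-1}>-1$, induction gives $c_t+\bar\xi_t\le c_0$. Indeed, the inductive hypothesis gives $c_{t-1}<3/2$, so there is no truncation from above at that step. Hence $\bar\xi_t<7/2$, and $\bar\xi_t<1/2$ if $t=T$. It follows that after $\tau$ the martingale must fall below $1/2$ before reaching $7/2$.

Optional stopping, applied to $9/2-\bar\xi_t$, bounds the conditional probability of this by $7/8$. The case $\bar\xi_\tau\le-1$ is symmetric. Since $|c_0|\ge1/2$ costs at least $1/2$, the loss is at least $P(\tau\le T)/16$. A $\frac1{32}$-optimal policy therefore has $P(\tau>T)\ge1/2$.

*Limited memory forces variance.* Condition on the earlier rounds. The memory $z$ at the blank state is a function of $v$ with at most $m$ values. It determines the vector $a(z)$ of actions for $j=1,\dots,L$. The conditional differential entropy of $v$ given $z$ is at least $-\log m$. Since the normal law maximizes entropy for a given second moment,

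$$E[\xi_t^2\mid\text{earlier rounds}]=\frac1LE\|v-a(z)\|^2\ge\frac{m^{-2/L}}{2\pi e}.$$

Consequently

$$4\ge E\bar\xi_{\tau\wedge T}^{\,2}\ge\frac T2\cdot\frac{m^{-2/L}}{2\pi e}.$$

As $16\pi e<137$, this gives $m\ge(T/137)^{L/2}$.

## References

[1] BELLMAN, R. Dynamic Programming. Princeton University Press, Princeton, 1957.

[2] BERTSEKAS, D. P. and SHREVE, S. E. Stochastic Optimal Control: The Discrete Time Case. Academic Press, New York, 1978.

[3] BRAVERMAN, M., GARG, S. and WOODRUFF, D. P. *The coin problem with applications to data streams*. Proc. IEEE FOCS 2020.

[4] BRAVERMAN, M., GARG, S. and ZAMIR, O. *Tight space complexity of the coin problem*. Proc. IEEE FOCS 2021; ECCC Report TR21-083.

[5] FURUKAWA, N. and IWAMOTO, S. *Dynamic programming on recursive reward systems*. Bull. Math. Statist. **17** (1976), 103–126.

[6] HASKELL, W. B. *History-dependent recursive preferences in Markov decision processes*. arXiv:2607.16538 (2026).

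[7] IWAMOTO, S. *Optimal policies for optimization of associative functionals*. RIMS Kôkyûroku **987**.

[8] IWAMOTO, S. and FUJITA, T. *Stochastic decision-making in a fuzzy environment*. J. Oper. Res. Soc. Japan **38** (1995), 467–482.

[9] MANNOR, S. and TSITSIKLIS, J. N. *Mean-variance optimization in Markov decision processes*. arXiv:1104.5601 (2011).

[10] MORRIS, R. *Counting large numbers of events in small registers*. Comm. ACM **21** (1978), 840–842.

[11] NÄGELE, M., OLLE, J., FÖSEL, T., ZEN, R. and MARQUARDT, F. *Tackling decision processes with non-cumulative objectives using reinforcement learning*. arXiv:2405.13609 (2024).

[12] NEMHAUSER, G. L. Introduction to Dynamic Programming. John Wiley, New York, 1966.

[13] SUBRAMANIAN, J., SINHA, A., SERAJ, R. and MAHAJAN, A. *Approximate information state for approximate planning and reinforcement learning in partially observed systems*. J. Mach. Learn. Res. **23** (2022).

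[14] TANG, Y., ZHANG, Y., ACKERMANN, J., ZHANG, Y.-J., NISHIMORI, S. and SUGIYAMA, M. *Recursive reward aggregation*. arXiv:2507.08537 (2025).

[15] UENO, T. and IWAMOTO, S. *On past accumulated values and future thresholds in probability optimization* (in Japanese). RIMS Kôkyûroku **1207**.
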